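# Price-setting in the Multiple-partners Assignment Game with Heterogeneous Sales: Pivotal Sellers and Competitive Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sellers who own indivisible units of several goods simultaneously post prices, not below their reservation prices. Buyers have strong substitutes valuations and are rationed efficiently. A seller is pivotal at a price vector if his rivals cannot serve the demand at those prices without him. We show that in every Nash equilibrium, pure or mixed, all sales take place at prices between the sellers-optimal competitive price vector and the least price vector at which no seller is pivotal. We deduce (i) that if each seller's best competitive payoff equals his marginal contribution, then every Nash equilibrium yields a competitive equilibrium with probability one; and (ii) that this is the case in every market replicated at least $\bar q$ times, where $\bar q$ is the largest number of units owned by a seller. The threshold $\bar q$ cannot be lowered, and it depends neither on the valuations nor on the number of goods.

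*Journal of Economic Literature* Classification Numbers: C72; C78; D41; D43.

*Keywords:* Assignment Game; Bertrand–Edgeworth Competition; Multi-product Sellers; Competitive Equilibrium; Strong Substitutes.

## 1 Introduction

We study who sets competitive prices in markets with indivisible goods. In the assignment game of Jaume, Massó, and Neme (2012), each seller owns several units of several goods and each buyer wants several units. Those authors show that competitive equilibria exist and that there is a sellers-optimal equilibrium price vector $p^S$. In their model prices are simply announced. The 2009 version of their paper ends by asking how competitive prices relate to the equilibria of the game in which one side of the market chooses prices simultaneously. We address this question for price-setting sellers, and we allow buyers to have arbitrary strong substitutes valuations.

This is a Bertrand–Edgeworth game with differentiated goods and multi-product sellers. We assume that rationing is efficient and that nobody prices below his reservation price. Pure equilibria may not exist, and a mixed strategy is a distribution over whole price lists. Three questions arise. (i) How far from competitive can the realized prices be? (ii) When are all equilibrium outcomes exactly competitive? (iii) How large must the market be for this to happen?

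Call a price vector *non-pivotal* if, whichever seller is removed, the others are willing and able to serve the demand at those prices. There is a least such vector, $p^N$. Our main result, Theorem 1, says that in every equilibrium and under every tie-breaking rule, each unit of good $j$ that is sold fetches a price between $p_j^S$ and $p_j^N$. Thus a test that removes one seller at a time, at a single price vector, restricts all mixed equilibria.

Theorem 2 says that $p^S$ is itself non-pivotal exactly when it pays each seller his marginal contribution to the gains from trade, and that all equilibrium outcomes are then competitive. Theorem 3 says that this happens whenever the number of replicas of a market is at least the largest stock of a seller, and that this bound is sharp.

For a homogeneous good there is a long literature on these questions; see Kreps and Scheinkman (1983), Allen and Hellwig (1986), Vives (1986), and Fabra, von der Fehr, and Harbord (2006). Its basic argument looks at the highest price in the supports: a seller who charges it is served last, so he sells nothing unless he is pivotal. With several goods per seller this is no contradiction. A seller may keep one good off the market on purpose, because offering it would displace his own sales of a more profitable good, and many sellers may do so at once.

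Our proof overcomes this in two steps. An exchange argument shows that, when buyers' willingness to pay exceeds a non-pivotal vector, some seller can make an additional sale at the maximal excess without displacing himself. A probabilistic argument turns this into a profitable deviation, even when the profiles with maximal excess have probability zero.

The closest earlier result is due to Babaioff, Nisan, and Paes Leme (2014). They treat sellers who own one item each, and list multi-item sellers as an open problem. Subsection 5.1 compares their result and others with ours.

Section 2 presents the market and Section 3 the game. Section 4 states the price bounds and examines their hypotheses. Section 5 studies markets in which all equilibria are competitive. Section 6 concludes. The longer proofs are in Appendix 1, and the known facts about substitutes that we use, (F1) to (F4), are stated in Appendix 2.

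## 2 Preliminaries and Related Models

There are finite sets of *buyers* $B$, *goods* $G=\{1,\dots,n\}$, and *sellers* $S$. Let $e_j$ be the $j$-th unit vector of $\mathbb Z^n$, and let $e_0=0$.

Buyer $i$ has quasi-linear utility and a *valuation* $V_i:\mathbb Z^n\to\mathbb R\cup\{-\infty\}$ with $V_i(0)=0$. Its domain, the set where it is finite, is a finite subset of $\mathbb Z^n_+$. We assume that goods are *strong substitutes* (Milgrom and Strulovici, 2009), in the form known as M$^\natural$-concavity:

(EX) For all $x,z$ in the domain and all $j$ with $x_j>z_j$, there is $g$, with $g=0$ or $x_g<z_g$, such that
$$V_i(x)+V_i(z)\le V_i(x-e_j+e_g)+V_i(z+e_j-e_g).$$

The *aggregate valuation* $V(x)=\max\{\sum_iV_i(x^i)\mid\sum_ix^i=x\}$ also satisfies (EX), by (F1). We assume that $V(e_j)$ is finite for all $j$.

Supply is described by a finite set $L$ of *lots*. Lot $\ell$ consists of $q_\ell\ge1$ units of good $j(\ell)$, with reservation price $r_\ell\ge0$ per unit. The lots are partitioned into the sets $L_k$ owned by the sellers $k\in S$, and every good appears in some lot. Put $N=\sum_\ell q_\ell$. These data constitute a *market* $M$.

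The market of Jaume, Massó, and Neme (2012) is the case in which each seller has at most one lot of each good and $V_i(x)=\sum_jv_{ij}x_j$ on the domain $\sum_jx_j\le d_i$. That of Shapley and Shubik (1972) has, in addition, $d_i=1$ and one unit per seller. Several lots of the same good allow for increasing marginal costs.

A *sales vector* is an element of $Y=\prod_\ell\{0,\dots,q_\ell\}$. For any $y\in\mathbb Z^L_+$ write
$$x(y)=\sum_\ell y_\ell e_{j(\ell)},\qquad f(y)=V(x(y)).$$
Let $\chi_\ell$ be the unit vectors of $\mathbb Z^L$, and let $\chi_0=0$.

**Lemma 1** *Let $y,z\in\mathbb Z_+^L$ be such that $f(y)$ and $f(z)$ are finite, and let $y_\ell>z_\ell$. Then there is $m$, with $m=0$ or $y_m<z_m$, such that*
$$f(y)+f(z)\le f(y-\chi_\ell+\chi_m)+f(z+\chi_\ell-\chi_m).$$

**Proof** Let $j=j(\ell)$. If $x(y)_j\le x(z)_j$, some lot $m$ of good $j$ has $y_m<z_m$, and it gives equality. Otherwise take $g$ from (EX). If $g=0$, put $m=0$. If not, some lot $m$ of good $g$ has $y_m<z_m$. ■

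For a price vector $p\in\mathbb R^n_+$ we write $p_\ell$ for $p_{j(\ell)}$ and $p\cdot y$ for $p\cdot x(y)$. Any price with index $0$ is zero. Let $D(p)$ be the set of maximizers of $V(x)-p\cdot x$, and define
$$u_i(p)=\max_x\{V_i(x)-p\cdot x\},\qquad U(p)=\sum_iu_i(p),\qquad w_k(p)=\sum_{\ell\in L_k}q_\ell(p_\ell-r_\ell)^+.$$

**Definition 1** A pair $(p,y)\in\mathbb R^n_+\times Y$ is a *competitive equilibrium* if $x(y)\in D(p)$, $y_\ell=q_\ell$ whenever $p_\ell>r_\ell$, and $y_\ell=0$ whenever $p_\ell<r_\ell$.

The gain from trade is $T(y)=f(y)-r\cdot y$, and its maximum over $Y$ is $T^*$. For all $p$ and all $y\in Y$,
$$T(y)\le U(p)+\sum_kw_k(p),\tag{1}$$
with equality if and only if $(p,y)$ is a competitive equilibrium. By (F3), the set $P^*$ of competitive price vectors is non-empty and has a greatest element $p^S$. Hence $P^*$ is the set of minimizers of the right side of (1).

## 3 The Price-setting Game

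### 3.1 Definition and Existence

Fix $H$ larger than all reservation prices and all differences between finite values of $V$. Nothing is bought at price $H$, so posting $H$ amounts to withdrawing a lot.

Each seller $k$ chooses a *price list* $a_k\in A_k=\prod_{\ell\in L_k}[r_\ell,H]$. Given the profile $a=(a_\ell)_{\ell\in L}$, sales belong to
$$Y(a)=\arg\max_{y\in Y}\{f(y)-a\cdot y\}.$$
The units sold are divided among the buyers in any way that attains $f(y)$, and each is paid for at its posted price. In other words, trade follows an optimal assignment of the market whose reservation prices are the posted prices. This is efficient rationing. It is also the allocation rule of a pay-as-bid procurement auction.

Seller $k$ earns
$$\pi_k(a_k,y)=\sum_{\ell\in L_k}(a_\ell-r_\ell)y_\ell.$$
A *tie-breaking rule* is a Borel map that assigns to each $a$ a lottery on $Y(a)$. It is *profit-maximizing* if it only selects elements of $Y(a)$ with maximal total profit.

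**Definition 2** Given a tie-breaking rule, an *equilibrium* of $M$ is a Nash equilibrium $\sigma=(\sigma_k)_{k\in S}$ of this game in independent mixed strategies.

Let $\bar\pi_k(a)=\max_{y\in Y(a)}\pi_k(a_k,y)$, and call the maximizers *best for $k$* at $a$. Since $Y(\cdot)$ has a closed graph, $\bar\pi_k$ is upper semicontinuous.

A seller can almost secure $\bar\pi_k$ by shading his margins, a device familiar from catalog competition (Monteiro and Page, 2008). For $\varepsilon\in(0,1)$, let $a_k^\varepsilon$ be the list with prices $a_\ell-\varepsilon(a_\ell-r_\ell)$. Let $y$ be best for $k$ at $a$, let $a'=(a_k^\varepsilon,a'_{-k})$, and let $y'\in Y(a')$. Adding the two optimality inequalities gives $(a-a')\cdot(y'-y)\ge0$. Therefore
$$\pi_k(a_k^\varepsilon,y')=(1-\varepsilon)\pi_k(a_k,y')\ge(1-\varepsilon)\bar\pi_k(a)-\frac N\varepsilon\|a_{-k}-a'_{-k}\|_\infty.\tag{2}$$

**Proposition 1** *Under a profit-maximizing rule, every market has an equilibrium.*

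**Proof** A game with compact metric strategy sets and bounded Borel payoffs has a mixed equilibrium if the sum of the payoffs is upper semicontinuous and the game is uniformly payoff secure (Reny, 1999; Monteiro and Page, 2007). The latter means that for all $k$, $a_k$, and $\eta>0$ there is a strategy that, for every $a_{-k}$, guarantees on a neighborhood of $a_{-k}$ the payoff at $(a_k,a_{-k})$ minus $\eta$. By (2), $a_k^\varepsilon$ is such a strategy for small $\varepsilon$. The sum of the payoffs is $\max_{y\in Y(a)}(a-r)\cdot y$, which is upper semicontinuous. ■

### 3.2 Ties

Fix any rule and an equilibrium $\sigma$. Let $K_k$ be the support of $\sigma_k$, and let $K=\prod_kK_k$. Let $\Pi_k^*$ be the equilibrium payoff of $k$, and put
$$\Pi_k(a_k)=\int\bar\pi_k(a_k,a_{-k})\,d\sigma_{-k}.$$
The next lemma lets us argue as if every seller won all ties.

**Lemma 2** *The following statements hold.*

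(L2.1) *$\Pi_k(a_k)\le\Pi_k^*$ for all $a_k\in A_k$, with equality for all $a_k\in K_k$.*

(L2.2) *With probability one, the realized sales vector is best for every seller.*

**Proof** By (2), deviating to $a_k^\varepsilon$ yields at least $(1-\varepsilon)\Pi_k(a_k)$. This gives the inequality. Realized profit never exceeds $\bar\pi_k$, so $\Pi_k^*\le\int\Pi_k\,d\sigma_k\le\Pi_k^*$. This proves (L2.2) and shows that $\{\Pi_k\ge\Pi_k^*\}$ has $\sigma_k$-measure one. By Fatou's lemma $\Pi_k$ is upper semicontinuous, so this set is closed and contains $K_k$. ■

## 4 Posted Prices and Competitive Prices

### 4.1 Pivotal Sellers

A lot $\ell$ is *available at $p$* if $r_\ell\le p_\ell$. Let $Q_j(p)$ be the number of units of good $j$ in available lots. Let $Q_j^{-k}(p)$ be the number of these that seller $k$ does not own.

**Definition 3** Seller $k$ is *pivotal* at $p\in\mathbb R^n_+$ if no $x\in D(p)$ satisfies $x\le Q^{-k}(p)$. The vector $p$ is *non-pivotal* if no seller is pivotal at $p$.

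Equivalently, $k$ is not pivotal if there is $z\in Y$ with $x(z)\in D(p)$ that vanishes on $L_k$ and on all unavailable lots. We call such a $z$ a *replacement* for $k$.

**Proposition 2** *The set of non-pivotal vectors is closed under componentwise minima and has a least element $p^N$.*

**Proof** See Appendix 1. ■

### 4.2 The Price Bounds

**Theorem 1** *Let $\sigma$ be an equilibrium of a market $M$ under any tie-breaking rule. Let $a$ belong to its support, and let $y\in Y(a)$.*

(1.1) *Every lot $\ell$ has $a_\ell\ge p^S_\ell$, and every seller $k$ has $\Pi_k^*\ge w_k(p^S)$.*

(1.2) *If $p$ is non-pivotal, then $a_\ell\le p_\ell$ whenever $y_\ell>0$, and every buyer $i$ obtains utility at least $u_i(p)$.*

*In particular, every unit of good $j$ that is sold fetches a price in $[p^S_j,p^N_j]$.*

**Proof** See Appendix 1. ■

Adding up the utility bounds shows that the expected loss of gains from trade is at most $U(p^S)-U(p^N)$.

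The upper bound can also be expressed through competitive prices. Let $\kappa_j$ be the largest number of units of good $j$ owned by one seller. Obtain $M^\circ$ from $M$ by deleting, for each good $j$, the $\kappa_j$ units with the lowest reservation prices.

**Corollary 1** *Every competitive price vector of $M^\circ$ is non-pivotal in $M$. Hence it bounds the prices of all units sold in any equilibrium of $M$.*

**Proof** The available supply of good $j$ in $M^\circ$ is $(Q_j(p)-\kappa_j)^+$, which is at most $Q_j^{-k}(p)$ for all $k$. ■

This has a reading in the spirit of Bulow and Klemperer (1996). Add to a market one entrant who owns $\kappa_j$ units of each good $j$, at the lowest existing reservation price for that good. Every buyer is then at least as well off, in any equilibrium, as he was in any competitive equilibrium before entry.

**Corollary 2** *Let $M^1,M^2,\dots$ be markets with the same goods, such that $\kappa_j^\nu/\nu\to0$ for all $j$. Suppose that $(U^\nu+\sum_kw_k^\nu)/\nu$ converges locally uniformly on $\mathbb R^n_+$ to a function with a unique minimizer $p^\infty$. Then the prices of the units sold converge to $p^\infty$, uniformly over all equilibria and their supports.*

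**Proof** Passing from $M^\nu$ to $(M^\nu)^\circ$ changes the function by at most $\sum_j\kappa^\nu_jp_j/\nu$, so the limit is the same. All these functions are convex, so their minimizers converge to $p^\infty$. Apply (1.1) and Corollary 1. ■

### 4.3 The Role of the Hypotheses

No weaker condition on demand and supply at $p$ yields the guarantee to buyers in (1.2).

**Proposition 3** *Suppose that some seller is pivotal at $p$ in $M$. Then there is a market $M'$ in which every agent has the same demand or supply at $p$ as in $M$, and in which every equilibrium leaves the buyers a total utility below $U'(p)$ with positive probability.*

**Proof** See Appendix 1. ■

Nor can substitutability be relaxed, at least among strictly increasing valuations of distinct objects.

**Proposition 4** *Let $V$ be a strictly increasing valuation with domain $\{0,1\}^n$ that violates (EX). Then one can choose single-unit sellers, facing one buyer with valuation $V$, and a non-pivotal vector $p$, such that some pure equilibrium leaves the buyer less than $U(p)$.*

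**Proof** By (F4) there is $p\in\mathbb R^n$ with $D(p)=\{x,z\}$, where $z$ contains at least two goods outside $x$. Since $V$ is strictly increasing, these goods have positive prices, and any negative prices can be raised to zero without changing $D(p)$. Lower slightly the price of one good in $z$ but not in $x$, and call the result $p$. Now $z$ is the unique best bundle and $x$ is the unique second best.

Give each good $j$ two single-unit sellers with reservation price $p_j$. Then $p$ is non-pivotal. Let the sellers of the goods in $x$ post their reservation prices, and let all others post $H$. The buyer takes $x$. A seller who raises his price is replaced by his twin. A seller who lowers his price from $H$ sells nothing, because $z$ still contains a withdrawn good. So this is an equilibrium. ■

## 5 Markets in Which All Equilibria Are Competitive

### 5.1 Previous Results

For the one-to-one assignment game, Pérez-Castrillo and Sotomayor (2002) obtain $p^S$ from a procedure in which sellers post prices and buyers then choose in turn.

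Babaioff, Nisan, and Paes Leme (2014, Theorem 13) consider a gross substitutes buyer, sellers with one costless item each, and a tie-breaking rule consistent with substitutability. They show that in every mixed equilibrium each seller earns the marginal value of his item. This corresponds to the case $\bar q=1$ of Theorem 3.

For multi-item sellers, Lev, Oren, Boutilier, and Rosenschein (2015) show that pure equilibria may not exist, and bound their inefficiency when they do. Babaioff, Paes Leme, and Sivan (2015) study best-response dynamics instead. For a homogeneous good, Allen and Hellwig (1986) and Vives (1986) prove that mixed equilibria converge to the competitive price. Corollary 2 is a multi-product counterpart of the latter result, which also assumes efficient rationing.

Knowing that competitive prices form an equilibrium does not exclude other equilibria, as the following adaptation of Shilony (1977) shows.

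**Example 1** Seller $k\in\{1,2\}$ owns one lot of two units of good $k$, with reservation price $0$. Four buyers want one unit each. Their values for the two goods are $(11,10)$, $(10,11)$, $(\frac65,0)$, and $(0,\frac65)$. Then $p^S=(\frac65,\frac65)$. Under a profit-maximizing rule, posting $p^S$ is an equilibrium: it pays $\frac{12}5$, while a higher price pays at most $\frac{11}5$.

Now let $b=1+\sqrt2$, and let both sellers use the distribution function
$$F(t)=1-\frac b{t+1}\ \text{ on }[b-1,b],\qquad F(t)=2-\frac b{t-1}\ \text{ on }[b,b+1].$$
A price $t>\frac65$ earns $t\,[2-F(t-1)-F(t+1)]$. This equals $b$ on the support and is smaller elsewhere. A price $t\le\frac65$ earns at most $\frac{12}5<b$. So this is also an equilibrium, and in it half of the units remain unsold. ◊

### 5.2 Marginal Contributions

Say that an equilibrium *is competitive* if, with probability one, every unit sold is sold at its price in $p^S$, and the sales vector forms a competitive equilibrium with $p^S$.

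Let $T^*_{-k}$ be the maximal gain from trade without the lots of seller $k$. Condition (b) below is the no-surplus condition of Ostroy (1980), imposed on sellers only.

**Theorem 2** *For every market, the following statements are equivalent.*

(a) *$p^S$ is non-pivotal.*

(b) *$w_k(p^S)=T^*-T^*_{-k}$ for every seller $k$.*

*If they hold, every equilibrium under every tie-breaking rule is competitive. Moreover, under a profit-maximizing rule, the prices $a_\ell=\max\{p_\ell^S,r_\ell\}$ then form a pure equilibrium.*

**Proof** Write $p=p^S$, and let $(p,y^*)$ be a competitive equilibrium. By (1), the equality in (b) holds for $k$ if and only if $p$ is a competitive price vector of the market without $k$. So (b) implies (a).

Conversely, let $z$ be a replacement for $k$ that minimizes $\|z-y^*\|_1$. Suppose that some $\ell\notin L_k$ has $r_\ell<p_\ell$ and $z_\ell<q_\ell=y^*_\ell$. Both $y^*$ and $z$ maximize $f(y)-p\cdot y$ on $\mathbb Z^L_+$. Hence Lemma 1 gives a replacement $z+\chi_\ell-\chi_m$ closer to $y^*$, a contradiction. So $(p,z)$ is a competitive equilibrium without $k$, and (b) holds.

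Assume (a). By Theorem 1, all sales take place at $p$, and the expected gain from trade is at least $U(p)+\sum_kw_k(p)$. Thus (1) is almost surely an equality, and the equilibrium is competitive.

At the stated pure profile, $y^*\in Y(a)$ and no seller can earn more than $w_k(p)$. So a profit-maximizing rule pays each seller $w_k(p)$. Suppose $k$ deviates, giving the profile $a'$. The buyers can still obtain $U(p)$ from a replacement for $k$, so every $y\in Y(a')$ satisfies $(a'-p)\cdot y\le0$. The rivals' terms in this sum are non-negative. Hence $k$ earns at most $\sum_{\ell\in L_k}(p_\ell-r_\ell)y_\ell\le w_k(p)$. ■

### 5.3 Replicated Markets

Let $\rho M$ be the market with the same goods as $M$ and with $\rho$ copies of every buyer and every seller. Replication multiplies the right side of (1) by $\rho$, so it leaves $P^*$ and $p^S$ unchanged. Put
$$\bar q=\max_k\sum_{\ell\in L_k}q_\ell.$$

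**Theorem 3** *The following statements hold.*

(3.1) *For every market $M$ and every $\rho\ge\bar q$, the vector $p^S$ is non-pivotal in $\rho M$. Hence every equilibrium of $\rho M$, under every tie-breaking rule, is competitive.*

(3.2) *For every value $\bar q\ge2$ there is a market $M$ such that, for all $\rho<\bar q$, no equilibrium of $\rho M$ is competitive.*

**Proof** See Appendix 1. ■

Copies of a seller need not use the same strategy. On the cooperative side, Massó and Neme (2014) study the core and the set-wise stable set along the same replications of the assignment game.

## 6 Concluding Remarks

First, (1.2) survives finite incomplete information. Let each seller's lots depend on a private type, and let the buyers' valuations depend on an unobserved state. Assume that the types and the state are independent and take finitely many values. If $p$ is non-pivotal in every realization, then (1.2) holds in every Bayesian equilibrium. In the proof, read $a_k$ as a type together with a price list, and include the state in $a_{-k}$. Lemma 2 holds type by type, the finite set used in Claim 2 remains finite, and nothing else changes.

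Second, Theorem 1 locates equilibrium prices but does not describe their distribution between the two bounds. The interval can be wide, for instance when a good has only one supplier and no close substitute.

Finally, we leave three questions open. One is whether (1.2) extends to correlated equilibria, since our proof uses independence. Another concerns rationing rules other than the efficient one. The last is the game in which buyers post bids. It is not the mirror image of ours, because a buyer's capacity constraint links his purchases of different goods.

## Appendix 1: Omitted Proofs

We need three lemmata before proving Theorem 1. Define the *entry price* of lot $\ell$ at the profile $a$ by
$$s_\ell(a)=\max_{y\in Y}\{f(y+\chi_\ell)-a\cdot y\}-\max_{y\in Y}\{f(y)-a\cdot y\}.$$
This is what the buyers would pay for one extra unit of good $j(\ell)$. It is finite and continuous in $a$.

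For $y\in Y$ with $f(y)$ finite, and for $m$ such that $m=0$ or $y_m>0$, put
$$\theta_a(y,\ell,m)=f(y+\chi_\ell-\chi_m)-f(y)+a_m.$$
At this price the buyers are indifferent about taking the extra unit in place of a unit of lot $m$, or in addition to $y$ if $m=0$.

**Lemma 3** *For every $y\in Y(a)$, $s_\ell(a)=\max_m\theta_a(y,\ell,m)$. Consequently,*
$$y_\ell>0\ \Longrightarrow\ a_\ell\le s_\ell(a),\qquad y_\ell<q_\ell\ \Longrightarrow\ a_\ell\ge s_\ell(a).\tag{3}$$

**Proof of Lemma 3** Using $y-\chi_m$ in the first maximum gives $s_\ell(a)\ge\theta_a(y,\ell,m)$.

Let $z$ attain the first maximum. If $z_\ell<y_\ell$, then $z+\chi_\ell\in Y$, and optimality of $y$ gives $s_\ell(a)\le a_\ell=\theta_a(y,\ell,\ell)$. Otherwise apply Lemma 1 to $z+\chi_\ell$ and $y$. It gives $m$, with $m=0$ or $z_m<y_m$, such that
$$f(z+\chi_\ell)\le f(z+\chi_m)+f(y+\chi_\ell-\chi_m)-f(y).$$
Since $z+\chi_m\in Y$, we also have $f(z+\chi_m)-a\cdot z\le f(y)-a\cdot y+a_m$. Together these give $s_\ell(a)\le\theta_a(y,\ell,m)$.

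For the first implication in (3), take $m=\ell$. For the second, each $y+\chi_\ell-\chi_m$ belongs to $Y$, so $\theta_a(y,\ell,m)\le a_\ell$. □

When a lot $\ell$ has been fixed, $a^\tau$ denotes the profile $a$ with $a_\ell$ replaced by $\tau$.

**Lemma 4** *Let $y\in Y(a)$ and $r_\ell\le\tau\le a_\ell$. Then some element of $Y(a^\tau)$ is reached from $y$ by finitely many steps $z\to z+\chi_\ell-\chi_m$, each with*
$$m\ne\ell\quad\text{and}\quad\tau<\theta_a(z,\ell,m)\le s_\ell(a).$$
*If $s_\ell(a)\le\tau$, there is no step. If $s_\ell(a)>\tau$ and $y_\ell=0$, there is at least one.*

**Proof of Lemma 4** Start with $z=y$ and $c=a_\ell$. Given $z\in Y(a^c)$, let $c'$ be the least number in $[\tau,c]$ with $z\in Y(a^{c'})$. If $c'=\tau$, stop.

Otherwise, since $Y$ is finite, some $z'\in Y(a^{c'})$ has $z'_\ell>z_\ell$. Apply Lemma 1 to $z'$ and $z$. Both resulting vectors lie in $Y$, so both lie in $Y(a^{c'})$. Thus $z+\chi_\ell-\chi_m\in Y(a^{c'})$ for some $m\neq\ell$, and $\theta_a(z,\ell,m)=c'$. Make this step and continue from $c'$.

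The process ends because $z_\ell$ increases. The successive numbers $c'$ do not increase, and at the first step $c'\le s_\ell(a)$ by Lemma 3. Finally, if $s_\ell(a)>\tau$ and $y_\ell=0$, then Lemma 3 gives an exchange that improves on $y$ at $a^\tau$. So a step is needed. □

Fix a non-pivotal vector $p$, and define $\Delta(a)=\max_\ell\{s_\ell(a)-p_\ell\}$.

**Lemma 5** *Let $\Delta(a)>0$ and $y\in Y(a)$. Then there are a seller $k$, a lot $\ell\in L_k$, and an index $m\notin L_k$, with $m=0$ or $y_m>0$, such that*
$$r_\ell\le p_\ell,\qquad y_\ell<q_\ell,\qquad\theta_a(y,\ell,m)=p_\ell+\Delta(a).$$

**Proof of Lemma 5** By Lemma 3 there are $\ell'$ and $m$ with $\theta_a(y,\ell',m)=p_{\ell'}+\Delta(a)$. Let $h$ be the owner of $m$, or any seller if $m=0$. Let $z$ be a replacement for $h$, and put $\hat y=y-\chi_m$.

We first find $\ell$, with $\ell=0$ or $\hat y_\ell<z_\ell$, such that
$$f(\hat y+\chi_\ell)-p_\ell\ge f(\hat y+\chi_{\ell'})-p_{\ell'}.\tag{4}$$
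If $\hat y_{\ell'}<z_{\ell'}$, take $\ell=\ell'$. Otherwise Lemma 1, applied to $\hat y+\chi_{\ell'}$ and $z$, gives $\ell$, with $\ell=0$ or $\hat y_\ell<z_\ell$, such that
$$f(\hat y+\chi_{\ell'})-f(\hat y+\chi_\ell)\le f(z+\chi_{\ell'}-\chi_\ell)-f(z).$$
The right side is at most $p_{\ell'}-p_\ell$, because $x(z)\in D(p)$. This proves (4).

If $\ell=0$, then (4) says that $f(y-\chi_m)-f(y)+a_m\ge\Delta(a)>0$, which contradicts $y\in Y(a)$. So $\ell$ is a lot with $z_\ell>0$. It is therefore available at $p$, and its owner $k$ is not $h$. Hence $m\notin L_k$ and $y_\ell=\hat y_\ell<z_\ell\le q_\ell$. By (4), $\theta_a(y,\ell,m)\ge p_\ell+\Delta(a)$, and Lemma 3 gives the reverse inequality. □

**Proof of Theorem 1**

*Proof of (1.1).* Let $(p^S,y^*)$ be a competitive equilibrium. We first show that, for every profile $a$ and every $y\in Y(a)$,
$$a_\ell<p^S_\ell\ \Longrightarrow\ y_\ell=q_\ell.\tag{5}$$
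Since $r_\ell\le a_\ell<p_\ell^S$, we have $y_\ell^*=q_\ell$. If $y_\ell<q_\ell$, Lemma 1 gives $m$, with $m=0$ or $y_m^*<y_m$, such that
$$0\le[f(y^*-\chi_\ell+\chi_m)-f(y^*)]+[f(y+\chi_\ell-\chi_m)-f(y)]\le(p^S_m-p^S_\ell)+(a_\ell-a_m).$$
If $m\neq0$, then $y_m^*<q_m$, so $p_m^S\le r_m\le a_m$. In either case the right side is negative. This contradiction proves (5).

Suppose that $a_k\in K_k$ has $a_\ell<p_\ell^S$ for some $\ell\in L_k$. Raise $a_\ell$ slightly, keeping it below $p^S_\ell$. By (5), lot $\ell$ is sold out both before and after the change, so $Y(a)$ is unchanged for every $a_{-k}$. Then $\Pi_k$ increases, contrary to (L2.1).

Also by (5), the prices $\max\{r_\ell,p_\ell^S-\varepsilon\}$ guarantee seller $k$ at least $w_k(p^S)-N\varepsilon$. This proves (1.1).

*Proof of (1.2).* The set $K$ is compact and $\Delta$ is continuous. Let
$$\delta=\max_{a\in K}\Delta(a),\qquad Z=\{a\in K\mid\Delta(a)=\delta\}.$$
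The main task is to show that $\delta\le0$. Assume that $\delta>0$.

For $a\in Z$ and $y\in Y(a)$, say that seller $k$ *can poach at $(a,y)$ with lot $\ell$* if $k$, $\ell$, and some $m$ satisfy the conclusion of Lemma 5. At every such pair $(a,y)$, some seller can poach.

Say that a list $a_k\in K_k$ is *extreme* if there are $\ell\in L_k$ and $a^*_{-k}\in K_{-k}$ with
$$r_\ell\le p_\ell\quad\text{and}\quad s_\ell(a_k,a^*_{-k})=p_\ell+\delta\le a_\ell.\tag{6}$$
By Lemma 3, if $k$ can poach at $(a,y)$ with $\ell$, then (6) holds with $a^*_{-k}=a_{-k}$. So his list is extreme.

Write $Z(a_k)=\{a_{-k}\mid(a_k,a_{-k})\in Z\}$.

**Claim 1** *Let $a_k\in K_k$. For $\sigma_{-k}$-almost every $a_{-k}$, seller $k$ cannot poach at any $(a,y)$ such that $y$ is best for him.*

**Proof of Claim 1** Fix $\ell\in L_k$, and let $t=p_\ell+\delta$. We may assume that $r_\ell\le p_\ell$ and $a_\ell\ge t$, since only such lots can be used to poach.

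Let $a_{-k}\in K_{-k}$, and let $y$ be best for $k$. Since $s_\ell(a)\le t$, Lemma 4 gives $y\in Y(a^t)$. By (3), either $a_\ell=t$ or $y_\ell=0$. So $y$ gives $k$ the same profit at $a^t$ as at $a$. Hence $\bar\pi_k(a^t)\ge\bar\pi_k(a)$ for all $a_{-k}\in K_{-k}$.

If $k$ can poach at $(a,y)$ with $\ell$, then $y+\chi_\ell-\chi_m$ also belongs to $Y(a^t)$. As $m\notin L_k$, this vector gives him an additional $t-r_\ell>0$, so the inequality is strict. By (L2.1), it can be strict only on a null set. There are finitely many lots, and the claim follows. ◊

**Claim 2** *If $a_k$ is extreme, then $\sigma_{-k}(Z(a_k))>0$.*

**Proof of Claim 2** Take $\ell$ and $a^*_{-k}$ as in (6), and let $t=p_\ell+\delta$. Suppose that $Z(a_k)$ is null. Then $s_\ell(a)<t\le a_\ell$ for almost every $a_{-k}$.

Consider the numbers $\theta_a(z,\ell,m)$ with $z\in Y$ and $m\in L_k$. There are finitely many, and they do not depend on $a_{-k}$. Choose $\tau\in(p_\ell,t)$ such that none of them lies in $(\tau,t)$.

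Let $a_{-k}$ satisfy $s_\ell(a)<t$, and let $y$ be best for $k$. By (3), $y_\ell=0$. Apply Lemma 4. Every step has $\theta_a(z,\ell,m)\in(\tau,t)$, so $m\notin L_k$. Thus the price cut costs seller $k$ no revenue on his previous sales, and each step earns him $\tau-r_\ell>0$. It follows that $\bar\pi_k(a^\tau)\ge\bar\pi_k(a)$, with strict inequality if $s_\ell(a)>\tau$.

The set $\{a_{-k}\mid s_\ell(a_k,a_{-k})>\tau\}$ is open and contains the point $a^*_{-k}$ of the support. So it has positive probability. Cutting $a_\ell$ to $\tau$ therefore strictly increases $\Pi_k$, contrary to (L2.1). ◊

We now derive a contradiction. By (L2.2), Claim 1, and Fubini's theorem, with probability one no seller can poach at the realized pair $(a,y)$. Lemma 5 then gives $\sigma(Z)=0$. By Fubini's theorem again, for every seller $h$ the section $Z(a_h)$ is null for $\sigma_h$-almost every $a_h$. By Claim 2, the extreme lists of $h$ lie in a $\sigma_h$-null set.

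However, $Z$ is non-empty. So by Lemma 5 some seller $k$ has an extreme list $a_k$, and by Claim 2 the set $Z(a_k)$ has positive probability. We can therefore choose $a_{-k}\in Z(a_k)$, outside the null set of Claim 1, such that no rival's list is extreme. Let $y$ be best for $k$ at this profile. No rival can poach at $(a,y)$, because his list is not extreme. Seller $k$ cannot poach either, by Claim 1. This contradicts Lemma 5.

Hence $s_\ell(a)\le p_\ell$ for all $a\in K$ and all $\ell$. By (3), $a_\ell\le p_\ell$ whenever $y_\ell>0$.

It remains to bound the utility of buyer $i$. Let him choose among the units he has received, at their posted prices, and unlimited quantities of all goods at prices $p$. By Lemma 1 and (F2), keeping exactly his units is optimal unless dropping, adding, or exchanging one unit improves on it.

Dropping a unit does not, because $y\in Y(a)$. Now suppose he buys a unit of good $j(\ell)$ at $p_\ell$, either in addition to his units ($m=0$) or in place of one from lot $m$. His gain is at most
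$$\theta_a(y,\ell,m)-p_\ell\le s_\ell(a)-p_\ell\le0.$$
So keeping his units is optimal, and his utility is at least $u_i(p)$. ■

**Proof of Proposition 2** Let $p$ and $p'$ be non-pivotal, with componentwise minimum $\hat p$. Fix $k$. Take $z\in D(p)$ with $z\le Q^{-k}(p)$, and $z'\in D(p')$ with $z'\le Q^{-k}(p')$. Let $J=\{j\mid p_j\le p'_j\}$, and choose $x\in D(\hat p)$ to minimize
$$\Phi(x)=\sum_{j\in J}(x_j-z_j)^++2\sum_{j\notin J}(x_j-z_j')^+.$$

Suppose that $x_j>z_j$ for some $j\in J$. With $g$ as in (EX),
$$0\le[V(x-e_j+e_g)-V(x)]+[V(z+e_j-e_g)-V(z)]\le(\hat p_g-\hat p_j)+(p_j-p_g)\le0.$$
So $g\in J\cup\{0\}$ and $x-e_j+e_g\in D(\hat p)$. This lowers $\Phi$, a contradiction.

If $x_j>z'_j$ for some $j\notin J$, the same argument with $z'$ and $p'$ lowers the second term of $\Phi$ by two and raises the first by at most one. This is again a contradiction. Hence $\Phi(x)=0$, so $x\le Q^{-k}(\hat p)$.

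The non-pivotal set contains $(H,\dots,H)$. It is closed, because $D$ has a closed graph and $Q^{-k}$ is upper semicontinuous. A member that minimizes $\sum_jp_j$ is therefore its least element. ■

**Proof of Proposition 3** Let $k$ be pivotal at $p$. For $\lambda\ge1$ define
$$V_i'(x)=p\cdot x+\lambda(V_i(x)-p\cdot x).$$
Keep the reservation prices of the available lots, and set $r'_\ell=p_\ell+\lambda(r_\ell-p_\ell)$ for the others. This preserves (EX) and all demands and supplies at $p$. Also $U'(p)=\lambda U(p)$.

Put $C=\sum_\ell q_\ell p_\ell$ and
$$c(y)=U(p)-[f(y)-p\cdot y]+\sum_\ell(r_\ell-p_\ell)^+y_\ell\ \ge0.$$
Then $T'(y)\le U'(p)-\lambda c(y)+C$. Since $k$ is pivotal, there is $c_0>0$ such that $c(y)\ge c_0$ whenever $y\in Y$ vanishes on $L_k$. Choose $\lambda$ so large that $\mu=\lambda c_0/(2N)$ exceeds $C$.

Suppose that in some equilibrium of $M'$ the buyers almost surely obtain at least $U'(p)$ in total. Then $k$ earns at most $C$. Let him raise all his prices by $\mu$, truncating at the withdrawal price of $M'$. Almost surely, the buyers can still obtain $U'(p)-\lambda c_0/2$. Without his lots they obtain at most $U'(p)-\lambda c_0+C$, which is less. So he sells at least one unit and earns at least $\mu>C$, a contradiction. ■

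The last lemma is a form of the known fact that maximal competitive prices are marginal values (Gul and Stacchetti, 1999).

**Lemma 6** *For every good $j$ there is $z^j\in D(p^S)$ with $z^j\le Q(p^S)-e_j$.*

**Proof of Lemma 6** Write $D=D(p^S)$ and $Q=Q(p^S)$. Let $J$ be the set of goods $j$ such that every $z\in D$ with $z\le Q$ has $z_j=Q_j$. Suppose that $J\neq\emptyset$. Let $(p^S,y^*)$ be a competitive equilibrium, and put $x=x(y^*)$. Then $x\le Q$.

We show that $x$ minimizes $\sum_{j\in J}z_j$ over $z\in D$. If not, (F2) gives $j\in J$ and $g\notin J$, possibly $g=0$, with $x'=x-e_j+e_g\in D$. Since $j\in J$, the vector $x'$ violates $x'\le Q$. So $g\ne0$ and $x'_g=Q_g+1$.

As $g\notin J$, some $z\in D$ has $z\le Q$ and $z_g<Q_g$. Apply (EX) to $x'$ and $z$ in coordinate $g$. We obtain two elements of $D$, both at most $Q$, whose $j$-th coordinates add up to $x'_j+z_j<2Q_j$. This contradicts $j\in J$.

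Consequently, $x$ remains demanded when all prices in $J$ rise by the same small amount. All available units of these goods are already sold. So the new vector is competitive, which contradicts the maximality of $p^S$. □

**Proof of Theorem 3** For (3.1), fix a seller $k$ of $\rho M$. He owns at most $\rho$ units that are available at $p^S$. List their goods, with repetitions, and complete the list arbitrarily to $j_1,\dots,j_\rho$. With the bundles of Lemma 6, the sum $z^{j_1}+\dots+z^{j_\rho}$ is demanded at $p^S$ in $\rho M$. It is at most
$$\rho\,Q(p^S)-e_{j_1}-\dots-e_{j_\rho},$$
and so it is at most the available supply of the rivals of $k$. Thus $p^S$ is non-pivotal in $\rho M$, and Theorem 2 applies.

For (3.2), take one good and one seller, who owns $\bar q$ units with reservation price $0$. Take one buyer, who values each of up to $\bar q-1$ units at $1$. Then $p^S=0$. In $\rho M$, demand at any price below $1$ exceeds the stock of a seller's rivals by
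$$\rho(\bar q-1)-(\rho-1)\bar q=\bar q-\rho.$$
If $\rho<\bar q$, each seller therefore earns at least $\bar q-\rho>0$ in every equilibrium, whereas competitive profits are zero. ■

## Appendix 2: Strong Substitutes

Facts (F1) and (F2) concern functions on an integer lattice with finite non-empty domain. They can be found in Murota (2003, Chapter 6).

**(F1)** If each $V_i$ satisfies (EX), so does the aggregate valuation $V$. Its demand set is the sum of the individual demand sets, and $U(p)=\max_x\{V(x)-p\cdot x\}$.

**(F2)** Property (EX) is preserved by adding a linear function, by multiplying by a positive number, and by restricting the function to a box or to its set of maximizers. Under (EX), a point $x$ of the domain is a maximizer if and only if no point $x-e_j+e_g$ has a larger value, where $j$ and $g$ are coordinates or $0$.

**(F3)** Under (EX), a competitive equilibrium exists for any set of lots. If every good appears in some lot, there is a greatest competitive price vector, and all its components are below $H$.

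Existence with prices in $\mathbb R^n$ is the intersection theorem of Murota (2003, Chapter 8), applied to $V$ and the sellers' separable convex cost. A good with a negative price is not traded, so its price can be raised to zero. By the conjugacy theorem in the same chapter, $U$ is submodular. Hence the minimizers of the right side of (1) form a closed lattice. If every good appears in some lot, a price of $H$ or more creates excess supply, so this lattice is bounded.

**(F4)** If a valuation with domain $\{0,1\}^n$ violates (EX), then at some $p\in\mathbb R^n$ exactly two bundles are demanded, and one of them contains at least two goods that the other does not.

On this domain (EX) is equivalent to gross substitutability (Fujishige and Yang, 2003). Fact (F4) is then the description of substitutes, in Baldwin and Klemperer (2019), by the changes of demand between adjacent price regions.
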